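\documentclass{article}
\usepackage[british]{babel}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Fmax}{\|\mathcal{F}\|_\infty}
\newcommand{\err}{\mathrm{err}_m}

\title{Does long-tailed unfairness need privacy?\\ A short proof of a theorem of Sanyal, Hu and Yang}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanyal, Hu and Yang gave a lower bound on the accuracy discrepancy of accurate, differentially private learners on long-tailed data, together with an upper bound on their overall error. We prove both bounds, with the original constants, in under a page and without using privacy. In the regime of their theorem, a minority test point is absent from the training set with limiting probability at least $1/e$, and this already exceeds the constant $1/3$ that they obtain from privacy. The resulting discrepancy bound is stronger than the original and is attained by a lookup table. We also make explicit the side conditions that the original statement needs, and show by example that it fails without them.
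\end{abstract}

\section{Introduction}\label{sec:intro}

A model trained on personal data is expected to protect the people in its training set and to serve small groups about as well as large ones. These goals can conflict: in experiments, differentially private (DP) training~\cite{DMNS} often costs the most accuracy on under-represented groups~\cite{BPS}.

Sanyal, Hu and Yang~\cite{SHY} study this conflict when the minority group consists of many rare subpopulations. Their main result, Theorem~2 of~\cite{SHY}, bounds from below the gap between minority error and overall error for every private and accurate learner. Their proof uses group privacy to compare pairs of labelling functions, and then a weighted vertex cover of a multipartite graph to average over labellings. This shows that a rarely observed point is misclassified with at least a third of the error of a blind guess. The rarely observed points are then counted by conditioning on the number of minority samples and making a Gaussian approximation.

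All of these steps can be omitted. The theorem assumes that a minority subpopulation is observed $\lambda\le1$ times on average. A fraction $e^{-\lambda}>1/3$ of them is therefore never observed, and on those every learner guesses blindly.

\medskip\noindent\textbf{Contributions}
\begin{itemize}
\item In Theorem~\ref{thm:main}, we prove the main theorem of~\cite{SHY} with better bounds and no privacy hypothesis. The only outside tools are Chebyshev's inequality and the Poisson limit of the binomial distribution. Theorem~\ref{thm:num}, which strengthens Theorem~1 of~\cite{SHY}, is a special case.
\item In Section~\ref{sec:main}, we compare our statement with the original one. Appendix~\ref{app:ex} gives a counterexample to the omission of each side condition.
\item In Lemma~\ref{lem:priv}, which neither theorem uses, we record what privacy adds to the bound.
\end{itemize}

\subsection*{Related works}

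We know of no proof of the theorem other than the one in~\cite{SHY}. Its long-tailed model derives from Feldman~\cite{Feldman}, who bounds the excess error of learners that do not memorise rare examples and discusses the consequences for privacy and for small subgroups.

That a learner must guess the independent label of an unseen point is the classical no-free-lunch argument. Ehrenfeucht, Haussler, Kearns and Valiant~\cite{EHKV} apply it to a distribution with one heavy point and many light ones. Than~\cite{Than} gives a minimax lower bound on subgroup disparity in the same spirit, in a different model. Our contribution is to notice that this argument alone delivers the discrepancy bound of~\cite{SHY}, and to derive their error constant from an elementary inequality. There is a precedent for such a removal of privacy: Pinz\'on et al.~\cite{PPPV} show that, for some distributions, equal opportunity forces trivial accuracy without the privacy assumption of Cummings et al.~\cite{CGKM}.

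Lemma~\ref{lem:priv} is essentially known. It follows from the relation between Bayes error and total variation of Chatzikokolakis et al.~\cite{CCPT} and the total variation bound for DP of Kairouz et al.~\cite{KOV}. Our direct proof substitutes a fixed label, as Wu et al.~\cite{WZWG} do.

\section{Theoretical results}\label{sec:theory}

We use the model and notation of the arXiv version of~\cite{SHY}. Logarithms are natural.

\subsection{Problem setup}

\begin{defn}[Long-tailed distribution]
The domain $X$ is the disjoint union of a majority group $X_1$ with $(1-p)k$ points and a minority group $X_2$ with $N$ points. Each point stands for a subpopulation. The distribution $\Pi_{p,N}$ gives mass $1/k$ to each point of $X_1$ and mass $p/N$ to each point of $X_2$.
\end{defn}

A \emph{label prior} $\cF$ is a distribution over functions $f$ from $X$ to a discrete label set $\cY$. It is \emph{subpopulation-wise independent} if the labels $f(x)$, $x\in X$, are mutually independent. We write
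\[
\Fmax=\max_{x\in X,\,y\in\cY}\bP_{f\sim\cF}[f(x)=y].
\]
Draw a sample $S\sim\Pi_{p,N}^m$, a labelling $f\sim\cF$ and a test point $x\sim\Pi_{p,N}$ independently. A randomised algorithm $\cA$ receives the labelled sample $S_f$ and returns a classifier $h\sim\cA(S_f)$.

Throughout, $m\to\infty$ and $N/m\to c$, where $p\in(0,1)$ and $c>0$ are fixed. All other parameters may depend on $m$. We put $\lambda=p/c$, the limiting expected number of occurrences of a minority point in $S$.

\subsection{Privacy, error, and fairness}

\begin{defn}[Differential privacy]
The algorithm $\cA$ is $(\epsilon,\delta)$-DP if $\bP[\cA(D)\in E]\le e^\epsilon\,\bP[\cA(D')\in E]+\delta$ for every event $E$ and all labelled datasets $D,D'$ that differ in one entry.
\end{defn}

\begin{defn}[Error and accuracy discrepancy]
For $i=1,2$, let $e_i=\bP[h(x)\ne f(x)\mid x\in X_i]$. The error and the accuracy discrepancy of $\cA$ are
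\begin{equation}\label{eq:def}
\err=(1-p)e_1+pe_2,\qquad \Gamma_m=e_2-\err=(1-p)(e_2-e_1).
\end{equation}
\end{defn}

The results of~\cite{SHY} concern the limits of these two quantities. We write $o(1)$ terms instead, so that the limits need not exist.

\subsection{Accuracy at the cost of fairness}\label{sec:main}

We begin with a numerical instance. Theorem~1 of~\cite{SHY} has $0.5$ in place of $0.85$ and also requires privacy.

\begin{thm}\label{thm:num}
Let $\cF$ be subpopulation-wise independent with $\Fmax\le0.1$, and suppose that $\cA$ is always correct on points that occur at least twice in $S$. For every $\alpha\in(0,0.025)$ there are $p\in(0,\frac12)$, $k$ and $c$ such that
\[
\err\le\alpha+o(1)\qquad\text{and}\qquad\Gamma_m\ge0.85-o(1).
\]
\end{thm}

The general result uses the following assumption from~\cite{SHY}.

\paragraph{Accuracy assumption} Let $s_0\ge0$ be an integer and $p_1\in[0,1)$. For every fixed dataset $S$ and every point $x$ that occurs more than $s_0$ times in it,
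\begin{equation}\label{A1}\tag{A1}
\bP_{f\sim\cF,\,h\sim\cA(S_f)}[h(x)\ne f(x)]\le p_1.
\end{equation}

With $\varphi(t)=e^{-t^2/2}/\sqrt{2\pi}$, the two constants in the detailed version of the original theorem~\cite[Appendix~A.2]{SHY} are
\[
\gamma_0=1-\frac{\varphi(z)}{z},\quad z=\frac{s_0-3\lambda/2}{\sqrt{3\lambda/2}},
\qquad\text{and}\qquad
\alpha_0=1-\Big(\frac1w-\frac1{w^3}\Big)\varphi(w),\quad w=\frac{s_0-\lambda/2}{\sqrt{\lambda/2}}.
\]

\begin{thm}\label{thm:main}
Let $\cF$ be subpopulation-wise independent, and let $\cA$ be any algorithm, private or not, that satisfies~\eqref{A1}. Suppose that $k=o(m)$ and $\limsup ks_0/m<1$.
\begin{enumerate}
\item[(a)] If $Z$ is a Poisson random variable with mean $\lambda$, then
\begin{align}
\Gamma_m&\ge(1-\Fmax)(1-p)\,e^{-\lambda}-(1-p)p_1-o(1),\label{eq:fair}\\
\err&\le(1-p_1)\,p\,\bP[Z\le s_0]+p_1+o(1).\label{eq:err}
\end{align}
\item[(b)] Consequently, for $\lambda\le1$, the bounds of~\cite{SHY} hold:
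\begin{align}
\Gamma_m&\ge\frac{(1-\Fmax)(1-p)}{3}\,\gamma_0-(1-p)p_1-o(1)&&\text{if }z>0,\label{eq:fair0}\\
\err&\le(1-p_1)\,p\,\alpha_0+p_1+o(1)&&\text{if }w>0.\label{eq:err0}
\end{align}
\end{enumerate}
\end{thm}

\paragraph{Proof sketch} A minority test point is unseen with probability about $e^{-\lambda}$, and its label is then independent of the prediction. A majority test point almost always occurs more than $s_0$ times, so~\eqref{A1} applies to it. This gives~\eqref{eq:fair}. Applying~\eqref{A1} to both groups gives~\eqref{eq:err}, and part~(b) only compares constants. The full proof is in Appendix~\ref{app:main}.

\paragraph{Comparison with the original statement} Theorem~2 of~\cite{SHY} is the case of part~(b) in which $p<\frac12$, the algorithm is $(\epsilon,\delta)$-DP, and
\begin{equation}\label{eq:s0}
s_0=\Big\lfloor\min\Big(\frac{\log2}{\epsilon},\,\log\frac1{2\delta}\Big)\Big\rfloor=o(m).
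\end{equation}
Three points need care. In each case the unqualified statement is false, even for private algorithms (Appendix~\ref{app:ex}).
\begin{enumerate}
\item[(i)] The term $-(1-p)p_1$ appears in the detailed version of the original theorem, but not in the short version in its main text. We follow the detailed version.
\item[(ii)] The conditions $z,w>0$ are implicit in~\cite{SHY}, where the constants come from Gaussian tail bounds for positive arguments. Both hold if $s_0\ge2$, or if $s_0=1$ and $\lambda<\frac23$. Part~(a) needs neither.
\item[(iii)] Our growth condition follows from the hypotheses $k=O(1)$ and $s_0=o(m)$ of the short version. It also holds for the detailed version, where $k=o(m)$, if $\epsilon$ or $\delta$ is fixed. When $k$ and $s_0$ both grow, some joint condition is needed, and the constant $1$ in ours cannot be increased.
\end{enumerate}
Part~(a) also implies the rates quoted in the short version. For $\lambda\le1$ it allows $\gamma_0$ to be replaced by $1$. For fixed $c$ and $s_0$, it allows $\alpha_0$ to be replaced by $1-\Theta(p^{s_0+1})$ as $p\to0$.

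The Gaussian form of $\gamma_0$ and $\alpha_0$ arises in~\cite{SHY} from applying the central limit theorem to a binomial variable of bounded mean. The limit of such a variable is Poisson, so that step is not justified. Part~(b) shows that the constants are valid all the same.

\paragraph{An illustrative example} Let the labels be independent and uniform on a finite set $\cY$. Consider the lookup table that repeats the label of every observed point and predicts a fixed label elsewhere. It satisfies~\eqref{A1} with $p_1=0$, and it has $e_1\to0$ and $e_2\to(1-\Fmax)e^{-\lambda}$. Hence~\eqref{eq:fair} is attained in the limit.

\subsection{What privacy adds}

A private learner also errs on points that it has seen only a few times.

\begin{lem}\label{lem:priv}
Let $\cF$ be subpopulation-wise independent, let $\cA$ be $(\epsilon,\delta)$-DP, and put $\tau=\epsilon/2+\delta$. If a point $x$ occurs $\ell$ times in a fixed dataset $S$, then
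\[
\bP_{f\sim\cF,\,h\sim\cA(S_f)}[h(x)\ne f(x)]\ge(1-\Fmax)(1-\ell\tau).
\]
\end{lem}

For $\ell\le s_0$, with $s_0$ as in~\eqref{eq:s0}, we have $\ell\tau\le\frac12\log2+\frac12\ell e^{-\ell}<0.54$. This recovers Lemma~1 of~\cite{SHY} with $0.46$ in place of $1/3$. Moreover, the bound is linear in $\ell$, so averaging it gives $e_2\ge(1-\Fmax)(1-\tau mp/N)$. For private algorithms with $\tau\le1$, the factor $e^{-\lambda}$ in~\eqref{eq:fair} may therefore be replaced by $\max(e^{-\lambda},1-\lambda\tau)$, which tends to $1$ as $\epsilon,\delta\to0$.

\section{Future work}

When $\lambda\le1$, the discrepancy guaranteed by~\cite{SHY} is already forced by the lack of data. To isolate the cost of privacy, one should compare a private learner with the best non-private one. The range $1\ll\lambda\ll1/\tau$ looks the most informative, since there the lookup table is almost always right on the minority, while a private learner does little better than guessing. It would be useful to know how much of this separation survives when the labels of different subpopulations are correlated.

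\appendix

\section{Proofs}

\subsection{Proof for Theorem~\ref{thm:num}}

\begin{proof}
Take an integer $k\ge1/\alpha$, $p=1/k$ and $c=1$. Theorem~\ref{thm:main}(a) with $s_0=1$ and $p_1=0$ gives $\err\le p+o(1)$ and $\Gamma_m\ge0.9(1-p)e^{-p}-o(1)$. Finally, $p\le\alpha$ and $0.9(1-p)e^{-p}\ge0.9\cdot0.975^2>0.85$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of part (a)]
Condition on $S$ and $x$, and suppose that $x$ does not occur in $S$. Then $S_f$ involves only the labels of other points, so $h(x)$ is independent of $f(x)$ and equals it with probability at most $\Fmax$. Hence
\begin{equation}\label{eq:unseen}
e_2\ge(1-\Fmax)\Big(1-\frac pN\Big)^m=(1-\Fmax)\,e^{-\lambda}+o(1).
\end{equation}
Let $L$ be the number of occurrences of $x$ in $S$, and let $r_i=\bP[L\le s_0\mid x\in X_i]$. By~\eqref{A1},
\begin{equation}\label{eq:seen}
e_i\le r_i+p_1(1-r_i)=p_1+(1-p_1)r_i,\qquad i=1,2.
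\end{equation}
Given $x\in X_1$, we have $L\sim\mathrm{Bin}(m,1/k)$. For large $m$ we have $s_0<m/k$, and Chebyshev's inequality gives
\[
r_1\le\frac{m/k}{(m/k-s_0)^2}=\frac{k/m}{(1-ks_0/m)^2}=o(1).
\]
Given $x\in X_2$, we have $L\sim\mathrm{Bin}(m,p/N)$ with $mp/N\to\lambda$. This law converges in total variation to that of $Z$, so $r_2=\bP[Z\le s_0]+o(1)$ uniformly in $s_0$. Substituting~\eqref{eq:unseen} and~\eqref{eq:seen} into~\eqref{eq:def} proves~\eqref{eq:fair} and~\eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of part (b)]
If $z>0$, then $e^{-\lambda}\ge1/e>1/3>\gamma_0/3$, so~\eqref{eq:fair} implies~\eqref{eq:fair0}.

If $w>0$, then $s_0\ge1$, and~\eqref{eq:err0} follows from~\eqref{eq:err} once we show that $\bP[Z=s_0+1]\ge1-\alpha_0$. Put $a_1=a_2=\frac12$ and $a_j=j$ for $3\le j\le s_0+1$. These numbers have product $(s_0+1)!/8$ and sum $s_0^2-\frac12(s_0-1)(s_0-2)\le s_0^2$. Using $u\ge e^{1-1/u}$ for $u>0$, and $w^2/2=s_0^2/\lambda-s_0+\lambda/4$, we obtain
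\[
\bP[Z=s_0+1]=\frac{e^{-\lambda}}8\prod_{j=1}^{s_0+1}\frac{\lambda}{a_j}
\ge\frac18\,e^{-\lambda+s_0+1-s_0^2/\lambda}
=\frac{e^{1-3\lambda/4}}8\,e^{-w^2/2}
\ge\frac5{32}\,e^{-w^2/2},
\]
where the last step uses $\lambda\le1$ and $e^{1/4}\ge\frac54$. On the other hand, $1/w-1/w^3$ is maximised over $w>0$ at $w=\sqrt3$, so
\[
1-\alpha_0\le\frac{2}{\sqrt{54\pi}}\,e^{-w^2/2}<\frac2{13}\,e^{-w^2/2}<\frac5{32}\,e^{-w^2/2}.\qedhere
\]
\end{proof}

The proof uses $\Fmax$ only at minority points. Both theorems therefore remain true if its maximum is taken over $X_2$ alone, as in the detailed version of Theorem~1 of~\cite{SHY}.

\subsection{Proof of Lemma~\ref{lem:priv}}

\begin{proof}
We may assume that $\ell\tau\le1$. Suppose that an event has probabilities $u$ and $v$ under two datasets that differ in one entry. Adding $u\le e^\epsilon v+\delta$ to $1-v\le e^\epsilon(1-u)+\delta$ gives
\[
u-v\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\tanh(\epsilon/2)+\delta\le\tau.
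\]
Changing $\ell$ entries thus changes any probability by at most $\ell\tau$.

Condition on the labels of all points other than $x$. This leaves the law $\pi$ of $f(x)$ unchanged. Let $y^*$ maximise $\pi$, and let $P_y$ be the law of $h(x)$ when $f(x)=y$. Comparing $P_y$ with $P_{y^*}$ for each $y\ne y^*$, we bound the probability of a correct prediction by
\[
\sum_y\pi(y)P_y(y)\le\sum_y\pi(y)P_{y^*}(y)+(1-\pi(y^*))\,\ell\tau\le\pi(y^*)+(1-\pi(y^*))\,\ell\tau.
\]
The probability of error is therefore at least $(1-\pi(y^*))(1-\ell\tau)\ge(1-\Fmax)(1-\ell\tau)$.
\end{proof}

\section{Why the side conditions are needed}\label{app:ex}

The examples below justify points (i)--(iii) of Section~\ref{sec:main} and play no part in the proofs. They use binary labels and private algorithms, with $s_0$ given by~\eqref{eq:s0}.

\paragraph{(i) The term $-(1-p)p_1$} Take independent uniform labels and let $\cA$ always return the zero classifier. It is DP for all parameters, satisfies~\eqref{A1} with $p_1=\frac12$, and has $\Gamma_m=0$. Without the term, \eqref{eq:fair0} would give the lower bound $(1-p)\gamma_0/6$, which is positive for large $s_0$.

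\paragraph{(ii) Positive arguments} Keep the same prior and algorithm, and fix $p$. The constant $\gamma_0$ is undefined at $z=0$ and tends to $+\infty$ as $z\uparrow0$. This happens for $s_0=0$ as $\lambda\downarrow0$, and for $s_0=1$ as $\lambda\downarrow\frac23$. In both cases~\eqref{eq:fair0} would force a discrepancy above $1$. Similarly, for $s_0=0$ we have $\alpha_0\to-\infty$ as $\lambda\downarrow0$, and~\eqref{eq:err0} would force a negative error.

\paragraph{(iii) Joint growth of $k$ and $s_0$} Fix $a>1$. Take $c=1$, a rational $p$, $s_0=\lfloor\sqrt m\rfloor$, $k\sim a\sqrt m$, $\epsilon=(\log2)/s_0$ and $\delta=e^{-s_0}/2$. Then $k$, $1/\epsilon$ and $\log(1/\delta)$ are all $o(m)$, and $ks_0/m\to a$. Put
\[
p_1=\frac1{1+\sqrt2},\qquad b=\frac1{1+2^{1/(2a)}}\in\Big(p_1,\frac12\Big),
\]
and let each label equal $1$ independently with probability $\eta\in(0,b-p_1)$.

Among the classifiers that vanish on $X_2$, let $\cA$ choose $h$ with probability proportional to $e^{\epsilon n(h)/2}$, where $n(h)$ counts the training examples that $h$ labels correctly. This is the exponential mechanism~\cite{MT}. It is $(\epsilon,0)$-DP, because replacing one entry changes each weight, and hence their sum, by a factor of at most $e^{\epsilon/2}$.

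The algorithm errs with probability $\eta<p_1$ on a minority point, and with probability $1/(1+2^{\ell/(2s_0)})$ on a majority point that occurs $\ell$ times. So~\eqref{A1} holds. For a majority test point, $L/s_0\to1/a$ in probability by Chebyshev's inequality, and hence $e_1\to b$. It follows that
\[
\Gamma_m\to(1-p)(\eta-b)<-(1-p)p_1
\qquad\text{and}\qquad
\err\to(1-p)b+p\eta.
\]
The second limit exceeds $(1-p_1)p+p_1$ when $p$ is small. Since $\gamma_0,\alpha_0\to1$, both~\eqref{eq:fair0} and~\eqref{eq:err0} fail.

\end{document}
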